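\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wh}{\widehat}
\newcommand{\col}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Exp}{Exp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Strong stabilizability of matrix plants]{A topological criterion for strong stabilizability, with decidability and genericity on the polydisc}
\author{Claude}
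\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the stable transfer functions form a dense full subdomain of a real or complex commutative Banach algebra. It is shown that a matrix plant with a right coprime factorization is strongly stabilizable if and only if it is stabilized pointwise by a continuous gain on the maximal ideal space (a conjugation symmetric one, in the real case). There are three consequences for rational $p\times m$ plants on the closed $n$-dimensional polydisc. Strong stabilizability is decidable when the coefficients are algebraic. Among coprime factorizable plants, it is generic in the chordal metric exactly when $n<\max\{m,p\}$ (real case) or $n<m+p$ (complex case). Ying's necessary condition is sufficient exactly when $\min\{m,p\}=1$, or $n=1$ (real case), or $n\leq 3$ (complex case). A parity interlacing theorem for coprime factorizable matrix plants over real $H^\infty$ is also obtained.
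\end{abstract}

\maketitle

\section{Introduction}

Sasane \cite{Sas}, extending a theorem of Partington \cite[Theorem~4.3.4]{Par}, showed that the strongly stabilizable scalar plants form an open set in a chordal metric. Our purpose is to identify this open set, for any number of inputs and outputs. For multidimensional systems we then decide membership in it, and find out when it is dense.

Let $R$ be an integral domain, whose elements are regarded as stable, and let $\mF(R)$ be its field of fractions. The {\em strong stabilization problem} reads:
\begin{itemize}
\item[] Given a plant $P\in \mF(R)^{p\times m}$,
\item[] find $C\in R^{m\times p}$ with $\det(I-CP)\neq 0$, such that all entries of
$$
\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C&I\end{bmatrix}
$$
\item[] lie in $R$.
\end{itemize}
When this is possible, $P$ is {\em strongly stabilizable}. The robustness result that we start from is the following; the metric $\kappa$ is recalled in \S\ref{setup}.

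\begin{proposition}[\cite{Sas}]\label{prop_sas}
Let $R$ be full in a complex, commutative, unital, semisimple Banach algebra, and let $P_0,P$ be coprime factorizable scalar plants. Let $C\in R$ stabilize $P_0$, and let $k$ and $g$ be the spectral radii of $C$ and $P_0/(1-CP_0)$. Then $C$ stabilizes $P$ whenever
$\kappa(P,P_0)<\frac13\min\{1,\frac1g,\frac1{k(1+kg)}\}$.
\end{proposition}

Here a stable controller is assumed to be given. Its existence is well understood in two situations. The first is that of one variable. Real rational plants are governed by the parity interlacing theorem of Youla, Bongiorno and Lu \cite{YBL}, and they are generically strongly stabilizable when $\max\{m,p\}>1$ \cite{VV}. Over the complex algebra $H^\infty$ every stabilizable plant is strongly stabilizable \cite{Tre,Qua}, and scalar plants over real $H^\infty$ were treated by Wick \cite{Wic}. The second is that of scalar plants over a complex Banach algebra, where the answer is topological, by work of Corach and Su\'arez \cite{CS}; see also Shankar \cite{Sha} for the polydisc.

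For matrix plants in several variables, Ying \cite{Yin} found necessary conditions in terms of the winding numbers and signs of the denominator on the blocking zeros. He proved that they suffice when there is a single input or a single output, and left the general case open. Further partial results are in \cite{LYX}. We answer Ying's question, and replace his conditions by one that is always necessary and sufficient.

\subsection{Abstract set-up and main results}\label{setup}

Our standing assumptions are:
\begin{itemize}
\item[(A1)] $S$ is a commutative unital real Banach algebra.
\item[(A2)] $R$ is a dense unital subring of $S$ without zero divisors.
\item[(A3)] $R$ is full in $S$: an element of $R$ with an inverse in $S$ has its inverse in $R$.
\end{itemize}
(If $R$ is a full subalgebra, density is achieved by replacing $S$ with the closure of $R$.)

Let $M=M(S)$ be the compact space of unital real algebra homomorphisms $\varphi:S\to\mC$, and put $\wh{s}(\varphi)=\varphi(s)$. Then $s$ is invertible if and only if $\wh s$ has no zeros. The space $M$ has the involution $\varphi\mapsto\overline\varphi$, whose fixed points are called {\em real} and form the set $M_\mR$. A function is {\em symmetric} if $f(\overline\varphi)=\overline{f(\varphi)}$. For a compact space $Y$ with an involution, $\cC(Y)$ is the real Banach algebra of continuous symmetric functions $Y\to\mC$.

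Complex algebras are included. For them $M$ consists of two conjugate copies of the usual maximal ideal space. So one may keep a single copy, put $M_\mR=\emptyset$, and ignore the word ``symmetric''.

Let $\mS(R,p,m)$ be the set of plants with a {\em right coprime factorization} $P=ND^{-1}$. This means that $N\in R^{p\times m}$, $D\in R^{m\times m}$, $\det D\neq0$, and $\col ND$ has a left inverse over $R$. The factorization is unique up to a right factor in $GL_m(R)$. Every strongly stabilizable plant has one: take $D=(I-CP)^{-1}$. The closed loop matrix equals $\col ND(D-CN)^{-1}[\,-C\;\;I\,]$, and so
\begin{equation}\label{unit}
C\in R^{m\times p}\textrm{ stabilizes }P\quad\Longleftrightarrow\quad D-CN\in GL_m(R).
\end{equation}
Let $\cG_P(\varphi)\subset\mC^{p+m}$ be the range of $\col{\wh N(\varphi)}{\wh D(\varphi)}$, and $\Pi_P(\varphi)$ the orthogonal projection onto it. The {\em chordal distance} is
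$$
\kappa(P_1,P_2):=\max_{\varphi\in M}\|\Pi_{P_1}(\varphi)-\Pi_{P_2}(\varphi)\|.
$$
It is a metric when $S$ is semisimple, and for $m=p=1$ it is the one in \cite{Sas}.

Our first result says that the stable controller can be replaced by a merely continuous gain.

\begin{theorem}\label{thm_top}
Assume {\rm(A1)--(A3)}. A plant $P=ND^{-1}\in\mS(R,p,m)$ is strongly stabilizable if and only if there is a $\Gamma\in\cC(M)^{m\times p}$ such that $\det(\wh D-\Gamma\wh N)$ has no zeros on $M$.
\end{theorem}

The condition says that $\ker[\,-\Gamma(\varphi)\;\;I\,]$ meets $\cG_P(\varphi)$ only in $0$. Let $b>0$ be the least distance from a unit vector in this kernel to $\cG_P(\varphi)$, as $\varphi$ runs over $M$. The same $\Gamma$ then serves every $P'\in\mS(R,p,m)$ with $\kappa(P',P)<b$. So the strongly stabilizable plants form an open set, as in Proposition~\ref{prop_sas}.

Now let $\mK$ be $\mR$ or $\mC$, let $n\geq1$, and let $X:=\overline{\mD}^n$ be the closed unit polydisc. The stable $n$-dimensional transfer functions form the ring
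$$
R_n^\mK:=\{f/g:\ f,g\in\mK[z_1,\dots,z_n],\ g\textrm{ has no zeros in }X\}.
$$
It is dense and full in the polydisc algebra with Taylor coefficients in $\mK$, and $M=X$. For $\mK=\mR$ the involution is $z\mapsto\overline z$.

\begin{theorem}\label{thm_dec}
There is an algorithm which takes $\mK,n,p,m$ and a $p\times m$ matrix $P$ of rational functions in $n$ variables whose coefficients are algebraic numbers in $\mK$, and decides whether $P$ is strongly stabilizable over $R_n^\mK$. If so, it returns a polynomial stabilizing controller.
\end{theorem}

No bound on the degree of the controller is imposed, and we claim none on the running time. Theorem~\ref{thm_dec} is not a formal consequence of Theorem~\ref{thm_top}, since extension problems for continuous maps are undecidable in general \cite{CKMVW}.

\begin{theorem}\label{thm_gen}
Let $R$ be $R_n^\mK$, or the Wiener algebra or the polydisc algebra of $\mD^n$ with coefficients in $\mK$. The strongly stabilizable plants are dense in $(\mS(R,p,m),\kappa)$ if and only if
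$$
n<\max\{m,p\}\quad(\mK=\mR),\qquad\qquad n<m+p\quad(\mK=\mC).
$$
\end{theorem}

The points where the whole matrix $\wh N$ vanishes are the {\em blocking zeros} of $P$. We use Ying's conditions in the following coordinate-free form:
\begin{itemize}
\item[(Y)] Some zero-free $u\in\cC(M)$ agrees with $\det\wh D$ at all blocking zeros.
\end{itemize}
By \eqref{unit}, (Y) is necessary for strong stabilizability.

\begin{theorem}\label{thm_ying}
Condition {\rm(Y)} implies strong stabilizability for all plants in $\mS(R_n^\mK,p,m)$ if and only if
$$
\min\{m,p\}=1,\qquad\textrm{or }\ \mK=\mR\textrm{ and }n=1,\qquad\textrm{or }\ \mK=\mC\textrm{ and }n\leq3.
$$
In all other cases there is a counterexample that has no blocking zeros at all.
\end{theorem}

Finally, let $H^\infty_\mR$ be the algebra of bounded holomorphic functions on $\mD$ with real Taylor coefficients. The scalar case of the next result is Wick's theorem, which we use in the proof.

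\begin{theorem}\label{thm_hinf}
A plant $P=ND^{-1}\in\mS(H^\infty_\mR,p,m)$ is strongly stabilizable over $H^\infty_\mR$ if and only if, for some $\epsilon>0$, $\det D$ has constant sign on $\{x\in(-1,1):\|N(x)\|<\epsilon\}$.
\end{theorem}

Theorem~\ref{thm_top} is an instance of the Oka principle, and its complex case is closely related to Gromov's theory \cite{Gro}. We give a direct proof that also covers real algebras. Its slicing and gluing scheme goes back to Cartan; compare the account of the Arens--Novodvorskii theorem in \cite{BH}. The scheme applies, although the rank of $\wh N$ varies, because a group acts simply transitively on the stable stabilizing controllers. The same group is responsible for Theorem~\ref{thm_dec}. There we use polycyclic groups, as Filakovsk\'y and Vok\v{r}\'inek \cite{FV} did in deciding whether two maps are homotopic.

\section{Proof of the topological criterion}

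In this section $A$ is a commutative unital real Banach algebra (possibly zero), and $N\in A^{p\times m}$, $D\in A^{m\times m}$ are arbitrary. A {\em solution over $A$} is a $C\in A^{m\times p}$ with $D-CN\in GL_m(A)$. A {\em continuous solution} on a closed symmetric set $Y\subset M(A)$ is a solution over $\cC(Y)$ for the pair $(\wh N,\wh D)$. Homotopies are always through continuous solutions.

Three remarks will be used without comment. First, $C$ is a solution over $A$ if and only if $\wh C$ is a continuous solution. Second, a symmetric continuous matrix uniformly close to a continuous solution is a solution homotopic to it. Third, a solution or homotopy on $Y$ extends to a neighbourhood of $Y$, by Tietze's theorem and symmetrization; the extensions of the two ends of a homotopy may be prescribed.

Put $G(A):=\{T\in A^{m\times p}: I-TN\in GL_m(A)\}$. For $T,T'\in G(A)$, a solution $C$, and $E\in A^{m\times p}$, define
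$$
T*T':=T+(I-TN)T',\qquad C\cdot T:=C+(D-CN)T,\qquad \Exp E:=\sum_{j\geq1}\frac{(-EN)^{j-1}E}{j!}.
$$

\begin{lemma}\label{lem_group}
$(G(A),*)$ is a topological group with identity $0$, acting simply transitively on the solutions. Its identity component $G_0(A)$ consists of the finite products of elements $\Exp E$.
\end{lemma}

\begin{proof}
We have
$$
I-(T*T')N=(I-TN)(I-T'N),\qquad D-(C\cdot T)N=(D-CN)(I-TN).
$$
These give associativity and $(C\cdot T)\cdot T'=C\cdot(T*T')$. The group inverse of $T$ is $T^-=-(I-TN)^{-1}T$. The only $T$ with $C\cdot T=C'$ is $(D-CN)^{-1}(C'-C)$. Finally, $I-(\Exp E)N=e^{-EN}$, and the derivative of $\Exp$ at $0$ is the identity. So the range of $\Exp$ is a connected neighbourhood of $0$ in $G(A)$, and it generates $G_0(A)$.
\end{proof}

Say that $A$ has {\em type $k$} if there are $a_1,\dots,a_k\in A$ such that $\wh A$ and $\re\wh a_1,\dots,\re\wh a_k$ generate a dense subalgebra of $\cC(M(A))$. By the Stone--Weierstrass theorem, a Banach algebra with $k$ generators has type $k$. We will prove by induction:
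\begin{itemize}
\item[$(\mathrm E_k)$] If $A$ has type $k$, then every pair $(N,D)$ over $A$ that has a continuous solution on $M(A)$ has a solution over $A$.
\end{itemize}

\begin{lemma}\label{lem_par}
Assume $(\mathrm E_k)$, and let $A$ have type $k$.
\begin{enumerate}
\item Every continuous solution $\Gamma$ is homotopic to $\wh C$ for some solution $C$ over $A$.
\item Two solutions $C_0,C_1$ over $A$ with homotopic Gelfand transforms are joined by a path of solutions over $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $M=M(A)$, and let $t$ be the coordinate on $[0,1]$.

(1) Let $B:=\{(b,f)\in A\times\cC(M\times[0,1]): f(\cdot,0)=\wh b\}$. A character of $B$ either factors through $A$, or is nonzero on the ideal $\{b=0\}$ and is then evaluation of $f$ at a point with $t>0$. So $M(B)=M\times[0,1]$. As $B$ contains $t$ and a copy of $A$, it has type $k$. Consider the pair
$$
N'=(N,(1-t)\wh N),\qquad D'=(D,\wh D-t\Gamma\wh N)
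$$
over $B$. It has the continuous solution $\Gamma$, and hence a solution $(C,f)$ over $B$. Then $t\Gamma+(1-t)f(\cdot,t)$ is a homotopy from $\wh C$ to $\Gamma$.

(2) The algebra $B:=C([0,1],A)$ also has character space $M\times[0,1]$ and type $k$. Put $L_t=(1-t)C_0+tC_1$, and let $\Gamma_t$ be the given homotopy. Since $\Gamma_t-\wh L_t$ vanishes for $t=0,1$, it is uniformly approximated by matrices $t(1-t)\Gamma'$ with $\Gamma'$ continuous and symmetric. So the pair $(t(1-t)N,\,D-L_tN)$ has a continuous solution, and hence a solution $C'$ over $B$. The required path is $L_t+t(1-t)C'(t)$.
\end{proof}

Next we localize $A$. Fix $a\in A$ with $\|a\|<1$, and let $A_\mC$ be the complexification of $A$. For a compact interval $J\subset\mR$, possibly a point, let $Q_J:=J+i[-1,1]$, and let $\cO_J$ be the closure of the polynomial ring $A[\zeta]$ in $C(Q_J,A_\mC)$. Set
$$
A_J:=\cO_J\big/\,\overline{(\zeta-a)\cO_J},\qquad M_J:=\{\varphi\in M(A):\re\varphi(a)\in J\}.
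$$
There are restriction maps $A_J\to A_{J'}$ for $J'\subset J$.

\begin{lemma}\label{lem_loc}
The image of $A$ is dense in $A_J$, and $M(A_J)=M_J$. Moreover, let $J_1=[\alpha,\beta']$, $J_2=[\alpha',\beta]$ and $J_0=J_1\cap J_2$, where $\alpha<\alpha'<\beta'<\beta$. Then:
\begin{enumerate}
\item The difference map $A_{J_1}\times A_{J_2}\to A_{J_0}$ is onto.
\item If $x_1\in A_{J_1}$ and $x_2\in A_{J_2}$ agree in $A_{J_0}$, and $\eta>0$, then there is an $x\in A$ with $|\wh x-\wh x_i|<\eta$ on $M_{J_i}$ for $i=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Density holds since $\zeta=a$ in $A_J$. So a character of $A_J$ is determined by the character $\varphi$ that it induces on $A$. The inequalities $|e^{\pm\varphi(a)}|\leq\max_{Q_J}|e^{\pm\zeta}|$ give $\varphi\in M_J$. Conversely, for $\varphi\in M_J$, evaluation at $\zeta=\varphi(a)$ followed by the complexification of $\varphi$ is a character of $A_J$.

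If $J$ is not a point, then $\cO_J$ consists of all continuous $f:Q_J\to A_\mC$ that are holomorphic in the interior and satisfy $f(\overline\zeta)=\overline{f(\zeta)}$. (Dilate about the centre, apply Runge's theorem, and symmetrize.) Let $\chi$ be a smooth function of $\re\zeta$ that is $0$ near $(-\infty,\alpha']$ and $1$ near $[\beta',\infty)$. Given $f\in\cO_{J_0}$, let $v$ be the Cauchy transform of $f\,\partial\chi/\partial\overline\zeta$ over $Q_{J_0}$. Then $v$ is continuous on $\mC$, and bounded by a constant times $\|f\|$. After symmetrization, the functions
$$
f^{(1)}:=\chi f-v\in\cO_{J_1},\qquad f^{(2)}:=(\chi-1)f-v\in\cO_{J_2}
$$
satisfy $f=f^{(1)}-f^{(2)}$ and $\|f^{(i)}\|\leq c\|f\|$, with $c$ independent of $f$. This proves (1).

For (2), represent $x_i$ by $f_i\in\cO_{J_i}$. Then $f_1-f_2=(\zeta-a)h+e$ in $\cO_{J_0}$, with $e$ as small as we please. The two functions $f_i-(\zeta-a)h^{(i)}-e^{(i)}$ agree on $Q_{J_0}$, and so they define an element of $\cO_{[\alpha,\beta]}$. Approximate its class in $A_{[\alpha,\beta]}$ by an element $x$ of $A$.
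\end{proof}

\begin{lemma}\label{lem_glue}
Let $\alpha<\tau<\beta$. Let $C_1,C_2\in A^{m\times p}$ be solutions over $A_{[\alpha,\tau]}$ and $A_{[\tau,\beta]}$ respectively, joined by a path of solutions over $A_{\{\tau\}}$. Then some $C\in A^{m\times p}$ is a solution over $A_{[\alpha,\beta]}$, with $\wh C$ homotopic to $\wh C_2$ on $M_{[\tau,\beta]}$.
\end{lemma}

\begin{proof}
By density, the path can be taken polygonal with vertices in $A^{m\times p}$. Put $J_1=[\alpha,\tau+\epsilon]$, $J_2=[\tau-\epsilon,\beta]$ and $J_0=J_1\cap J_2$. For small $\epsilon>0$, compactness shows that $C_i$ is a solution over $A_{J_i}$, and that the path consists of solutions over $A_{J_0}$. Hence $C_2=C_1\cdot T$ with $T\in G_0(A_{J_0})$.

Write $T$ as a product of elements $\Exp E$, and approximate each $E$ by a matrix over $A$. This gives $T=T_0*T'$, where $T_0\in G_0(A)$ and $T'$ is arbitrarily close to $0$. The map
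$$
G_0(A_{J_1})\times G_0(A_{J_2})\to G(A_{J_0}),\qquad (T_1,T_2)\mapsto T_1*T_2^-,
$$
has the difference map as its derivative at $(0,0)$. By Lemma~\ref{lem_loc}(1) and Graves' theorem \cite{Gra} (a $C^1$ map between Banach spaces with surjective derivative is locally onto), its range contains a neighbourhood of $0$. We may assume that this neighbourhood contains $T'$. Absorbing $T_0$ into the first factor, we get $T=T_1*T_2^-$ with $T_i\in G_0(A_{J_i})$.

So the solutions $C_i\cdot T_i$ over $A_{J_i}$ agree over $A_{J_0}$. Applying Lemma~\ref{lem_loc}(2) to their entries yields $C$. The homotopy exists because $T_2$ lies in the identity component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_top}]
Necessity is clear from \eqref{unit}. We prove sufficiency in two steps.

\medskip
\noindent $\underline{1}^\circ$ {\em $(\mathrm E_k)$ holds for all $k$.} For $k=0$ this follows by uniform approximation. Assume $(\mathrm E_{k-1})$, let $A$ have type $k$, and let $\Gamma$ be a continuous solution. Localize with respect to $a=a_k$, rescaled so that $\|a\|<1$. Since $\re\wh a_k$ is constant on $M_{\{\tau\}}$, each $A_{\{\tau\}}$ has type $k-1$.

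By Lemma~\ref{lem_par}(1) and density, for each $\tau\in[-1,1]$ there is a matrix over $A$ whose transform is homotopic to $\Gamma$ on $M_{\{\tau\}}$, and therefore on some $M_{[\tau-\epsilon,\tau+\epsilon]}$. By compactness there are $-1=\tau_0<\dots<\tau_l=1$ and $C_i\in A^{m\times p}$, with $\wh C_i$ homotopic to $\Gamma$ on $M_{[\tau_{i-1},\tau_i]}$.

Suppose that $C\in A^{m\times p}$ is a solution over $A_{[-1,\tau_i]}$ and that $\wh C$ is homotopic to $\Gamma$ on $M_{\{\tau_i\}}$. For $i=1$ we can take $C=C_1$. By Lemma~\ref{lem_par}(2), $C$ and $C_{i+1}$ are joined by a path of solutions over $A_{\{\tau_i\}}$. Lemma~\ref{lem_glue} now gives a matrix with the same two properties for $i+1$. As $M_{[-1,1]}=M(A)$, we end with a solution over $A$.

\medskip
\noindent $\underline{2}^\circ$ {\em The general case.} By the Stone--Weierstrass theorem, we may assume that the entries of $\Gamma$ are real polynomials in finitely many functions $\wh s_j$ and their conjugates, with $s_j\in S$. Let $A$ run over the finitely generated closed unital subalgebras of $S$ containing the $s_j$ and the entries of $N,D$. The same polynomials define a matrix $\Gamma_A$ on $M(A)$.

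The zero sets of $\det(\wh D-\Gamma_A\wh N)$ form an inverse system of compact spaces. Its limit is empty, because a compatible family of characters is a character of $S$. Hence one of these sets is empty, and $\underline{1}^\circ$ gives a solution over that $A$, and so over $S$. By (A2) there is a solution $C$ over $S$ with entries in $R$. By (A3), $\det(D-CN)$ is invertible in $R$.
\end{proof}

\section{Auxiliary results}

\subsection{The problem at one point}\label{point}
Let $N,D$ be constant matrices over $\mK$, with $\col ND$ injective and $\rank N=r$. The matrices $D-\Gamma N$ are exactly those that agree with $D$ on $\ker N$, and $D$ is injective there. So solutions exist, and if $r\geq1$, then $\det(D-\Gamma N)$ takes every nonzero value.

Let $\rho(T)$ be the endomorphism of $\mK^m/\ker N$ induced by $I-TN$. The map $\rho$ is affine and onto, and
$$
\rho(T*T')=\rho(T)\rho(T'),\qquad\det\rho(T)=\det(I-TN).
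$$
Thus a solution $\Gamma_0$ and a basis of $\mK^m/\ker N$ identify the set of solutions with the product of $GL_r(\mK)$ and a vector space. The first coordinate of $\Gamma_0\cdot T$ is $\rho(T)$. Locally this can be done continuously in $(N,D)$, as long as the rank stays equal to $r$.

\subsection{Coprime factorizations}
The facts in the next lemma are known; see \cite{Lin} and \cite[\S4]{BtH}. We include the short proofs.

\begin{lemma}\label{lem_cop}
Let $R$ be one of the rings in Theorem~\ref{thm_gen}.
\begin{enumerate}
\item A matrix over $R$ that is injective at every point of $X$ has a left inverse over $R$. The range of an idempotent matrix over $R$ is a free module.
\item Transposition is an isometry from $\mS(R,p,m)$ onto $\mS(R,m,p)$, and it preserves strong stabilizability.
\item Let $P$ be rational, and let $(b_J)$ be polynomials without a common factor, proportional to the maximal minors of $\col PI$. Then $P\in\mS(R_n^\mK,p,m)$ if and only if the $b_J$ have no common zero in $X$.
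\end{enumerate}
\end{lemma}

\begin{proof}
(1) Elements of $R$ without a common zero generate the unit ideal of $S$, and hence of $R$, by (A2) and (A3). Applied to the maximal minors, this gives the first claim. An idempotent $e$ is joined to $e(0)$ by the idempotents $e(tz)$, so its range over $S$ has a basis $B$. If $B'$ is a polynomial matrix close to $B$, then $eB'$ is a basis at every point. By the first claim it is a basis over $R$.

(2) By (1), $\col ND$ forms the first $m$ columns of an invertible matrix. The last $p$ rows $[\,\widetilde D\;\;-\widetilde N\,]$ of the inverse give the coprime factorization $P^\top=\widetilde N^\top(\widetilde D^\top)^{-1}$. The conjugate linear isometry $(x,y)\mapsto(-\overline y,\overline x)$ takes $\cG_P(z)^\perp$ onto $\cG_{P^\top}(z)$, so $\kappa$ is preserved. Finally, a stable $C$ stabilizes $P$ exactly when $P(I-CP)^{-1}=(I-PC)^{-1}P$ exists and is stable. This condition is invariant under transposition.

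(3) The maximal minors of a coprime $\col ND$ are $cb_J$, where $c\in R_n^\mK$ by unique factorization. So the $b_J$ have no common zero. Conversely, let $\sum c_Jb_J=1$ with $c_J\in R_n^\mK$. For $b_J\neq0$, let $e_J$ be the projection over $\mF(R)$ onto the range of $\col PI$ whose kernel is given by the vanishing of the coordinates in $J$. By Cramer's rule $b_Je_J$ is polynomial. So $\sum c_Jb_Je_J$ is an idempotent over $R_n^\mK$ with the same range over $\mF(R)$. A basis of its range over $R_n^\mK$ is a coprime factorization.
\end{proof}

\subsection{Obstructions}
For a polynomial matrix $N$ we write
$$
Z_r:=\{z\in X:\rank N(z)\leq r\},\qquad Z_{-1}=\emptyset.
$$
A Stein space of dimension $d$ has the homotopy type of a CW complex of dimension at most $d$ \cite{Ham}. Let $V\subset\mC^n$ be an algebraic set. Applying this theorem to $V\cap t\mD^n$, letting $t\downarrow1$, and using the continuity of \v{C}ech cohomology, we get
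\begin{equation}\label{hamm}
H^j(V\cap X;\Lambda)=0\quad\textrm{for }j>\dim_\mC V\textrm{ and every abelian group }\Lambda.
\end{equation}

\begin{lemma}\label{lem_obs}
Let $Y_{-1}\subset Y_0\subset\dots\subset Y_l$ be compact semialgebraic sets, and let $\Omega\subset Y_l\times\mC^s$ be open. Suppose that over each $Y_r\setminus Y_{r-1}$, $\Omega$ is a fibre bundle with a path connected simple fibre $F_r$, and with trivial monodromy on the groups $\pi_j(F_r)$. If
$$
H^{j+1}(Y_r,Y_{r-1};\pi_j(F_r))=0\qquad(r\geq0,\ j\geq1),
$$
then every continuous section of $\Omega$ over $Y_{-1}$ extends to $Y_l$.
\end{lemma}

\begin{proof}
Triangulate $(Y_r,Y_{r-1})$. Since $\Omega$ is open, a section over $Y_{r-1}$ extends to a closed polyhedral neighbourhood $W$ in $Y_r$ that deformation retracts onto $Y_{r-1}$. Over the closure of $Y_r\setminus W$ we have a fibre bundle. By excision, the classical obstructions to extending the section lie in $H^{j+1}(Y_r,W;\pi_j(F_r))=0$.
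\end{proof}

\section{Proof of decidability}

Call a set or a continuous map {\em explicit} if it is semialgebraic and defined over the real algebraic numbers. Explicit objects can be enumerated, their first order properties can be decided, and compact explicit sets can be triangulated effectively, compatibly with given explicit subsets \cite{BPR}. If a semialgebraic object with a given first order property exists, then so does an explicit one, by the Tarski--Seidenberg principle. It can then be found by {\em search}.

The maps that we consider are subject only to symmetry and to open conditions. By polynomial approximation, every homotopy class has an explicit member, and homotopic explicit maps are joined by an explicit homotopy. So a true equality of homotopy classes can always be confirmed by search.

\begin{lemma}\label{lem_pi}
Let $H$ be $GL_r(\mC)$ or $GL_r^+(\mR)$, and let $j\geq1$. One can compute explicit generators and a finite presentation of the abelian group $\pi_j(H)$, and express the class of any explicit map $S^j\to H$ in these generators.
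\end{lemma}

\begin{proof}
For $j=1$, for $r\leq1$, and for $GL_2^+(\mR)$, this is classical. Otherwise $\pi_j(H)$ is the $j$th homotopy group of the simply connected compact group $SU(r)$ or $\mathrm{Spin}(r)$, which we triangulate. For a finite simply connected complex one can compute the isomorphism type of $\pi_j$ \cite{Bro}, and simplicial maps representing generators \cite[Theorem~A.1]{FFWZ}. (The latter algorithm needs contractions of loops, which are found by search.) Enumerate relations among the generators until the abelian group they present has the right isomorphism type. Finitely generated abelian groups are Hopfian, so the list is then complete. The class of a given map is found by search.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_dec}]
We treat $\mK=\mR$. For $\mK=\mC$, omit all mention of conjugation and of real points.

\medskip
\noindent $\underline{1}^\circ$ {\em Reductions.} Test the condition in Lemma~\ref{lem_cop}(3). If it fails, the answer is no. Otherwise find a coprime factorization with polynomial $N,D$ by search. By Theorem~\ref{thm_top}, it is enough to decide whether a continuous solution exists on $X$. If one does, a polynomial controller exists by approximation, and search finds it.

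For a continuous solution, $\det(D-\Gamma N)$ has constant sign on $[-1,1]^n$. This sign is reversed by negating the first columns of $N$ and $D$. We run the algorithm for both factorizations, and from now on require the determinant to be positive at real points.

For a compact symmetric $Y\subset X$, let $\Sigma(Y)$ be the set of homotopy classes of such solutions on $Y$. Let $\pi(Y)$ be the group of homotopy classes of those $T\in G(\cC(Y))$ with $\det(I-TN)>0$ at real points. By Lemma~\ref{lem_group}, $\pi(Y)$ acts transitively on $\Sigma(Y)$.

\medskip
\noindent $\underline{2}^\circ$ {\em Cells.} The map $z\mapsto(\re z,(\im z_i\im z_j)_{i,j})$ identifies exactly $z$ and $\overline z$. Triangulate the image of $X$ compatibly with the images of $[-1,1]^n$ and of all the $Z_r$. A closed simplex with its real faces removed is convex, so it lifts through this double covering. The lift extends continuously to the real faces.

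We thus build $X$ from the empty set in finitely many steps $Y\subset Y'=Y\cup\sigma\cup\overline\sigma$, where the bar means conjugation. Here $\sigma$ is an explicit closed $d$-cell with $\sigma\cap Y=\partial\sigma$, and $N$ has constant rank $r$ on the open cell $\sigma^\circ$. Either $\sigma$ consists of real points, and we put $H=GL_r^+(\mR)$, or $\sigma^\circ$ is disjoint from its conjugate, and we put $H=GL_r(\mC)$. In both cases $H$ is connected. On a real cell all matrices are taken real.

Semialgebraic vector bundles over $\sigma^\circ$ are semialgebraically trivial \cite[\S12.7]{BCR}. Choose explicit frames of $(\ker N)^\perp$ and $(D\ker N)^\perp$ over $\sigma^\circ$. The first frame turns $\rho$ into an $r\times r$ matrix. The matrix that agrees with $D$ on $\ker N$ and takes the first frame to the second is $D-\Gamma_\sigma N$, for an explicit solution $\Gamma_\sigma$ on $\sigma^\circ$. On a real cell with $r\geq1$ we orient the frames so that its determinant is positive. If $r=0$ and $\det D<0$ on a real cell, then $\Sigma(X)=\emptyset$ and we stop.

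\medskip
\noindent $\underline{3}^\circ$ {\em The obstruction.} Let $\Gamma$ be a solution on $Y$, and extend it continuously to $\sigma$. At the points of $\sigma^\circ$ near $\partial\sigma$ it is still a solution, say $\Gamma=\Gamma_\sigma\cdot T$. Let $o(\Gamma)\in\pi_{d-1}(H)$ be the class of $\rho(T)$ on a concentric sphere close to $\partial\sigma$. For $d\leq1$ this group is understood to be zero.

Two extensions are linearly homotopic through solutions near $\partial\sigma$, and homotopies extend in the same way. So $o$ is well defined on $\Sigma(Y)$. By \S\ref{point}, $\Gamma$ extends to a solution on $Y'$ if and only if $o(\Gamma)=0$. Similarly, applying $\rho$ to an extension of $T$ defines $o:\pi(Y)\to\pi_{d-1}(H)$. Pointwise multiplication in $H$ induces addition in $\pi_{d-1}(H)$. So this map is a homomorphism, and $o(\Gamma\cdot T)=o(\Gamma)+o(T)$. Consequently, for any one solution $\Gamma$ on $Y$,
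\begin{equation}\label{test}
\Sigma(Y')\neq\emptyset\quad\Longleftrightarrow\quad o(\Gamma)\in o(\pi(Y)).
\end{equation}
There is also an exact sequence
\begin{equation}\label{exact}
\pi_d(H)\longrightarrow\pi(Y')\longrightarrow\pi(Y)\stackrel{o}{\longrightarrow}\pi_{d-1}(H).
\end{equation}
The first arrow takes a map $h:\sigma^\circ\to H$, equal to $I$ off a compact set, to a compactly supported $T$ with $\rho(T)=h$, extended by symmetry and by $0$. Exactness at $\pi(Y)$ is the extension criterion just noted. For exactness at $\pi(Y')$, let $T$ be null-homotopic on $Y$. Then $T|_Y$ is a product of elements $\Exp E$. Extending each $E$ to $Y'$ and dividing, we may assume that $T|_Y=0$. After a small perturbation $T$ vanishes near $\partial\sigma$, and so its class comes from $\pi_d(H)$.

By \eqref{exact} and induction, all the groups $\pi(Y)$ that occur are polycyclic. In particular, their ascending chains of subgroups terminate.

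\medskip
\noindent $\underline{4}^\circ$ {\em The algorithm.} We maintain an explicit solution $\Gamma$ on $Y$ and explicit generators $g_1,\dots,g_s$ of $\pi(Y)$. Compute $o(\Gamma)$ and the $o(g_i)$ by Lemma~\ref{lem_pi}, and decide \eqref{test} by integer linear algebra. If it fails, then $\Sigma(X)=\emptyset$. Otherwise find a solution on $Y'$ by search.

It remains to find generators of $\pi(Y')$. Compute a basis of the lattice of those $e\in\mathbb Z^s$ with $\sum e_i\,o(g_i)=0$. Let $K_0$ be generated by the corresponding words $g_1^{e_1}\cdots g_s^{e_s}$ and by the commutators $[g_i,g_j]$. Its normal closure is $\ker o$. Let $K_{l+1}$ be generated by $K_l$ and its conjugates under the $g_i^{\pm1}$. Then $K_{l+1}=K_l$ for some $l$, and for any such $l$ we have $K_l=\ker o$.

This equality is witnessed by finitely many homotopies, which express the generators of $K_{l+1}$ as words in those of $K_l$. Searching over all $l$ simultaneously, we therefore find generators of $\ker o$. Lift them to $\pi(Y')$ by search, and add the images of the generators of $\pi_d(H)$. By \eqref{exact} these elements generate $\pi(Y')$. After finitely many cells we have decided whether $\Sigma(X)$ is empty.
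\end{proof}

\section{Proof of the genericity theorem}

The next lemma is a matrix form of an argument of Corach and Su\'arez \cite{CS}.

\begin{lemma}\label{lem_path}
Let $D_t$, $0\leq t\leq1$, be a path in $\cC(X)^{m\times m}$ from $D$ to $I$, with $\col N{D_t}$ injective at every point. Then $(N,D)$ has a continuous solution on $X$.
\end{lemma}

\begin{proof}
The Moore--Penrose inverse gives $V_tN+W_tD_t=I$, with $V_t,W_t$ symmetric, continuous and uniformly bounded. With $\Delta=D_s-D_t$ we have
$$
D_s-\big((I+\Delta W_t)\Gamma+\Delta V_t\big)N=(I+\Delta W_t)(D_t-\Gamma N).
$$
So solvability passes from $t$ to $s$ whenever $|s-t|$ is below a fixed bound. For $t=1$ take $\Gamma=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_gen}]
By Lemma~\ref{lem_cop}(2) we may assume that $p\geq m$. A uniformly small change of a coprime pair $(N,D)$ gives a coprime pair, and a plant that is close in $\kappa$. So in proving density we may assume that $N,D$ are polynomial, and we may add small constant matrices to them. By Theorem~\ref{thm_top} it is then enough to produce the path in Lemma~\ref{lem_path}.

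\medskip
\noindent $\underline{1}^\circ$ {\em Density for $\mK=\mR$ and $n<p$.} The non-injective complex $(p+m)\times m$ matrices form a variety of codimension $p+1$. Hence the complex triples $(z,s,E)$ for which $\col{N(z)}{D(z)+sI}+E$ is not injective form a variety of dimension
$$
n+1+(p+m)m-(p+1)<(p+m)m.
$$
Its projection to the space of matrices $E$ lies in a proper algebraic subset, and so misses arbitrarily small real $E$. After adding such an $E$ to $\col ND$, the path $D_t=(1-t)D+tI$ works.

\medskip
\noindent $\underline{2}^\circ$ {\em Density for $\mK=\mC$ and $n<m+p$.} The $p\times m$ matrices of rank at most $r$ have codimension $(m-r)(p-r)$. After adding a small generic constant matrix to $N$, we therefore have, for $0\leq r<m$,
$$
\dim_\mC\{z\in\mC^n:\rank N(z)\leq r\}\leq n-(m-r)(p-r)\leq2r-(m-r-1)(p-r-1)\leq2r,
$$
where a negative bound means that the set is empty. Also $Z_m=X$ is contractible. By \eqref{hamm} and the exact sequence of a pair,
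\begin{equation}\label{van}
H^j(Z_r,Z_{r-1};\Lambda)=0\qquad(0\leq r\leq m,\ j>2r).
\end{equation}
We apply Lemma~\ref{lem_obs} with
$$
Y_{-1}=X\times\{0,1\},\quad Y_r=Y_{-1}\cup(Z_r\times[0,1]),\quad\Omega=\left\{(z,t,B):\col{N(z)}B\textrm{ is injective}\right\},
$$
where $B\in\mC^{m\times m}$, and with the section equal to $D$ for $t=0$ and to $I$ for $t=1$.

The fibre $F_r$ consists of the matrices that are injective on a given subspace of dimension $m-r$. It is homotopy equivalent to $U(m)/U(r)$, which is simple and $2r$-connected. The structure group is the stabilizer of the subspace in $GL_m(\mC)$. It is connected, so the monodromy is trivial. Finally,
$$
H^{j+1}(Y_r,Y_{r-1};\pi_j(F_r))=H^j(Z_r,Z_{r-1};\pi_j(F_r)),
$$
which vanishes for $j\leq2r$ by connectivity, and for $j>2r$ by \eqref{van}. The extended section is the required path.

\medskip
\noindent $\underline{3}^\circ$ {\em A model plant in the remaining cases.} If $\mK=\mR$ and $n\geq p$, name $p$ of the variables $w\in\mC^m$ and $y\in\mC^{p-m}$, and put
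$$
q=w_1^2+\dots+w_m^2-\tfrac14,\qquad\Theta=\{w\in\mR^m,\ |w|=\tfrac12,\ y=0\}.
$$
If $\mK=\mC$ and $n\geq m+p$, name $m+p$ of the variables $w,w'\in\mC^m$ and $y\in\mC^{p-m}$, and put
$$
q=w_1w_1'+\dots+w_mw_m'-\tfrac14,\qquad\Theta=\{|w|=\tfrac12,\ w'=\overline w,\ y=0\}.
$$
Any other variables are $0$ on the sphere $\Theta$. With $e_1,\dots,e_m$ the standard basis, let
\begin{equation}\label{model}
g=\begin{bmatrix}q\\ y\end{bmatrix},\quad v=w+\tfrac18e_m,\quad N_0=\begin{bmatrix}I_{m-1}&0\\0&g\end{bmatrix},\quad D_0=\begin{bmatrix}e_1&\cdots&e_{m-1}&v\end{bmatrix}.
\end{equation}
As $v$ and $q$ have no common zero in $X$, $P_0=N_0D_0^{-1}$ is a coprime factorization.

\medskip
\noindent $\underline{4}^\circ$ {\em No plant $P$ near $P_0$ is strongly stabilizable.} Put $B_0=\col{N_0}{D_0}$, let $L$ be a left inverse of $B_0$ over $R$, and let $B=\col ND$ be a coprime factorization of $P$. If $\kappa(P,P_0)$ is small, then $\Pi_PB_0$ is uniformly close to $B_0$, and $L\Pi_PB_0$ is close to $I$. Hence $LB$ is invertible at every point, and
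$$
B(LB)^{-1}=\Pi_PB_0(L\Pi_PB_0)^{-1}.
$$
Replacing $B$ by $B(LB)^{-1}$, we may thus assume that $(N,D)$ is uniformly close to $(N_0,D_0)$.

Partition $N$ like $N_0$, and put $\xi=\col{-N_{11}^{-1}N_{12}}1$ (so $\xi=1$ if $m=1$). Then $N\xi=\col0{g'}$, where $g'$ is holomorphic and uniformly close to $g$, and $D\xi$ is uniformly close to $v$. The sphere $\Theta$ lies in the open polydisc, and along it $g$ vanishes and is a submersion over $\mK$. Cauchy's estimates and the implicit function theorem give a continuous map $\iota:\Theta\to X\cap\mK^n$, close to the inclusion, with $g'\circ\iota=0$.

Suppose that $U=D-CN$ is invertible over $R$. Then $U\xi$ maps the convex set $X\cap\mK^n$ into $\mK^m\setminus\{0\}$, so $(U\xi)\circ\iota$ is null-homotopic there. But $(U\xi)\circ\iota=(D\xi)\circ\iota$ is close to $v|_\Theta$, and so it is homotopic to $w|_\Theta$. The latter is a homeomorphism onto a sphere centred at the origin of $\mK^m$, and is not null-homotopic in $\mK^m\setminus\{0\}$. This contradiction finishes the proof.
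\end{proof}

\section{Proofs of the results on blocking zeros}

Assume (Y), and for $\varphi\in M$ put
$$
F_\varphi:=\left\{\Gamma\in\mC^{m\times p}:\ \re\frac{\det(\wh D(\varphi)-\Gamma\wh N(\varphi))}{u(\varphi)}>0\right\}.
$$
By Theorem~\ref{thm_top}, $P$ is strongly stabilizable if these sets have a continuous symmetric selection.

Let $r=\rank\wh N(\varphi)$. If $r=0$, then $F_\varphi$ is the whole space. If $r\geq1$, choose $\Gamma_0$ in \S\ref{point} so that the determinant equals $u(\varphi)$. Then $F_\varphi$ becomes the product of $\{h\in GL_r(\mC):\re\det h>0\}$ and a vector space, and so it is homotopy equivalent to $SU(r)$. Thus $F_\varphi$ is always $2$-connected. In the same way, for real $\varphi$ the real matrices in $F_\varphi$ form a nonempty path connected set, since $GL_r^+(\mR)$ is connected.

\begin{proposition}\label{prop_dim}
Assume {\rm(A1)--(A3)}. If the covering dimensions satisfy $\dim M\leq3$ and $\dim M_\mR\leq1$, then every plant in $\mS(R,p,m)$ satisfying {\rm(Y)} is strongly stabilizable.
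\end{proposition}

\begin{proof}
We use Michael's theorem \cite[Theorem~1.2]{Mic}. Let $K$ be a compact Hausdorff space with $\dim K\leq l+1$. Let $\Phi$ be a lower semicontinuous map from $K$ to an equi-$LC^l$ family of nonempty closed $l$-connected subsets of a completely metrizable space. Then every continuous selection of $\Phi$ on a closed subset extends to $K$.

We take $\Phi(\varphi)=\{(\wh N,\wh D,u)(\varphi)\}\times F_\varphi$. The ambient space is the open subset of Euclidean space formed by all quadruples that satisfy the inequality defining $F_\varphi$. The sets $\Phi(\varphi)$ are its intersections with parallel affine subspaces. So they are relatively closed, depend lower semicontinuously on $\varphi$, and meet small balls in convex sets. The last property gives the equi-$LC^l$ condition. The same holds for the real versions of these sets.

The theorem with $l=0$ gives a real selection on $M_\mR$. It extends symmetrically to a closed symmetric neighbourhood of $M_\mR$. Cover the rest of $M$ by finitely many closed sets, each disjoint from its conjugate. Extend the selection to these sets one at a time, using $l=2$, and each time extend it to the conjugate set by symmetry.
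\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_ying}]
We distinguish four cases.

\medskip
\noindent $\underline{1}^\circ$ If $\min\{m,p\}=1$, then the determinant is affine in $\Gamma$, and so the sets $F_\varphi$ are convex. A partition of unity, followed by symmetrization, gives a selection. This recovers Ying's result.

\medskip
\noindent $\underline{2}^\circ$ If $\mK=\mR$ and $n=1$, then Proposition~\ref{prop_dim} applies. This is the classical case \cite{YBL}.

\medskip
\noindent $\underline{3}^\circ$ Let $\mK=\mC$ and $n\leq3$. Clearing denominators, take $N,D$ polynomial. We apply Lemma~\ref{lem_obs} with $Y_r=Z_r$ and the fibres $F_\varphi$. A change of $\Gamma_0$ or of the basis in \S\ref{point} acts on $h$ by a translation from $SL_r(\mC)$ or a conjugation from $GL_r(\mC)$. These groups are connected, so the monodromy is trivial.

Each $Z_r$ is either $X$ or the intersection of $X$ with an algebraic set of dimension at most $2$. By \eqref{hamm}, $H^j(Z_r;\Lambda)=0$ for $j\geq3$, and therefore $H^{j+1}(Z_r,Z_{r-1};\Lambda)=0$ for $j\geq3$. As the fibres are $2$-connected, all obstruction groups vanish.

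\medskip
\noindent $\underline{4}^\circ$ Otherwise $m,p\geq2$, and $n\geq2$ if $\mK=\mR$, while $n\geq4$ if $\mK=\mC$. So the $2\times2$ version of the plant $P_0$ in \eqref{model} is available. Pad it with zeros to size $p\times m$, taking $N=\mathrm{diag}(N_0,0)$ and $D=\mathrm{diag}(D_0,I)$. Then $\det(D-CN)=\det(D_0-C_{11}N_0)$, where $C_{11}$ is the upper left $2\times2$ block of $C$. So the padded plant is not strongly stabilizable. One entry of $N$ equals $1$, so there are no blocking zeros, and (Y) holds with $u=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_hinf}]
Put $d=\det D$. If $C$ is a stable stabilizing controller, then $u=\det(D-CN)$ has constant sign and is bounded away from $0$ on $(-1,1)$. Since $|u-d|$ is at most a constant times $\|N\|$ at every point, the condition is necessary.

For the converse we first verify (Y). Taking determinants in a B\'ezout identity $WD=I-VN$ gives $d\det W=1-h$, with $h$ in the ideal generated by the entries $N_{ij}$. So $\inf_\mD(|d|+|h^2|)>0$. For small $\eta>0$, the function
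$$
f:=h^2+\eta\sum_{i,j}N_{ij}^2
$$
therefore satisfies $\inf_\mD(|d|+|f|)>0$. On $(-1,1)$ we have $f\geq\eta\|N\|^2$, so $d$ has constant sign at the points of this interval where $|f|<\eta\epsilon^2$. Under these two conditions, Wick's theorem \cite[Theorem~0.3]{Wic} gives $g_1d+g_2f=1$ with $g_1,g_1^{-1},g_2\in H^\infty_\mR$. Since $\wh f$ vanishes at the blocking zeros, (Y) holds with $u=1/\wh g_1$.

The space $M$ is the maximal ideal space of $H^\infty$, which has covering dimension $2$ \cite{Sua}. The Gelfand transforms are dense in $C(M_\mR,\mR)$ by the Stone--Weierstrass theorem, and the pairs generating the unit ideal are dense in $(H^\infty_\mR)^2$ \cite{MW}. So every continuous map $M_\mR\to\mR^2$ is a uniform limit of zero-free maps, which means that $\dim M_\mR\leq1$. Proposition~\ref{prop_dim} now applies.
\end{proof}

\section{An example}

We return to the bidisc, the setting of the example in \cite{Sas}. For $\mK=\mR$ and $m=p=n=2$, the plant \eqref{model} is
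$$
P_0=\begin{bmatrix}1&0\\0&z_1^2+z_2^2-\frac14\end{bmatrix}\begin{bmatrix}1&z_1\\0&z_2+\frac18\end{bmatrix}^{-1}
=\begin{bmatrix}1&\dfrac{-8z_1}{8z_2+1}\\[3mm]0&\dfrac{8z_1^2+8z_2^2-2}{8z_2+1}\end{bmatrix}.
$$
It has no blocking zeros, so every test of parity interlacing type is passed vacuously.

However, let $C$ be any stable controller with real coefficients. On the real circle $z_1^2+z_2^2=\frac14$, the second column of $D_0-CN_0$ equals $(z_1,z_2+\frac18)^\top$, which winds once around the origin of $\mR^2$. This column must therefore vanish inside the circle, and $C$ does not stabilize $P_0$. By the proof of Theorem~\ref{thm_gen}, no real plant in some chordal ball around $P_0$ has a real stable stabilizing controller either.

There are two ways around this obstruction. By Theorem~\ref{thm_ying}, $P_0$ does have a stable stabilizing controller with complex coefficients. Alternatively, append a zero row to $P_0$, that is, allow a third output. Since $2<3$, Theorem~\ref{thm_gen} shows that the resulting plant is a chordal limit of real plants that are strongly stabilizable by real controllers.

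\end{document}
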